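\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsfonts,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title[Nonconvergence of the iterates of PRP-type methods]
{Nonconvergence of the iterates of Polak-Ribi\`{e}re-Polyak type conjugate gradient methods with positive parameters and exact line search}
\author{Claude}
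\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent {\bf Abstract.}
Nonnegativity of the conjugate parameter is the standard safeguard for Polak-Ribi\`{e}re-Polyak (PRP) type methods in scalar and vector optimization. In this paper, we show that it does not make the iterates converge, even for polynomials. We construct a polynomial on $\R^3$ with compact level sets, and a nonempty open set of initial points, for which the PRP method with exact line search has only positive parameters and has a whole circle of minimizers as its set of cluster points. The stepsizes satisfy the strong Wolfe conditions. We obtain the same behavior for a convex semialgebraic function with Lipschitz gradient. Thus \L ojasiewicz's convergence theorem fails for the PRP+ method and for the methods that coincide with it on these sequences. In both examples the ratio of the PRP parameter to the Fletcher-Reeves parameter stays in a prescribed neighborhood of one, and both examples extend to any number of objectives.

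\noindent {\bf Keywords.}
Conjugate gradient direction; Exact line search; \L ojasiewicz inequality; Convergence of iterates; Vector optimization}

\section{Introduction}

We begin with the scalar problem
\begin{equation}
\text{minimize}\quad f(x),\quad x\in\R^n,
\end{equation}
with a continuously differentiable objective. Writing $g^k=\nabla f(x^k)$, a nonlinear conjugate gradient method takes the form
\begin{equation}\label{cg}
x^{k+1}=x^k+\alpha_kd^k,\qquad
d^{k}=\begin{cases}
-g^k, & \text{if } k=0,\\
-g^k+\beta_kd^{k-1}, & \text{if } k\geq1,
\end{cases}
\end{equation}
where $\alpha_k>0$ comes from a line search. The parameters that concern us are
\begin{equation*}
\begin{aligned}
&\text{Fletcher-Reeves (FR) \cite{FR}}:&&\beta_k^{FR}=\frac{\|g^k\|^2}{\|g^{k-1}\|^2};\\
&\text{Polak-Ribi\`{e}re-Polyak (PRP) \cite{PR,Polyak}}:&&\beta_k^{PRP}=\frac{\ip{g^k}{g^k-g^{k-1}}}{\|g^{k-1}\|^2};\\
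&\text{Hestenes-Stiefel (HS) \cite{HS}}:&&\beta_k^{HS}=\frac{\ip{g^k}{g^k-g^{k-1}}}{\ip{d^{k-1}}{g^k-g^{k-1}}};\\
&\text{Liu-Storey (LS) \cite{LS}}:&&\beta_k^{LS}=-\frac{\ip{g^k}{g^k-g^{k-1}}}{\ip{d^{k-1}}{g^{k-1}}}.
\end{aligned}
\end{equation*}
Powell \cite{Powell84} showed that the PRP method can cycle without approaching a stationary point. His example uses negative parameters, which led to the choice $\beta_k^{PRP+}=\max\{\beta_k^{PRP},0\}$. For this choice, Gilbert and Nocedal \cite{GN} proved that
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|g^k\|=0,
\end{equation}
assuming a bounded level set, a Lipschitz gradient, Wolfe stepsizes and sufficient descent.

The same safeguard has shaped the methods for the vector optimization problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x),\quad x\in\R^n,
\end{equation}
where $F:\R^n\to\R^m$ and the cone $K$ defines the order. Lucambio P\'{e}rez and Prudente \cite{LP} extended the classical parameters to \eqref{vop} and proved the analogue of \eqref{liminf} for PRP+. They recently treated the pure FR and Dai-Yuan methods as well \cite{LP26}. Bai, Chen and Liu \cite{BCL} took nonnegativity as the guiding principle for a modified PRP parameter, and obtained the same conclusion with Wolfe and Armijo stepsizes. All these results concern a stationarity measure. They leave open whether a nonnegative parameter really stops the cycling, that is, whether the sequence $\{x^k\}$ converges.

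Some structure of $f$ is needed even for steepest descent. There are spiralling examples with oscillating objectives \cite{AMA,BL}, and Bolte and Pauwels \cite{BP} gave a smooth convex function on which steepest descent with exact line search does not converge. The usual remedy is to assume that $f$ is analytic or semialgebraic. Then bounded gradient trajectories converge by the theorem of \L ojasiewicz \cite{Loj,BDL}, and so do the bounded sequences of many descent methods \cite{AMA,ABS}. For line search methods, this theory rests on an angle condition between $d^k$ and $-g^k$, which the PRP+ method does not enforce. As far as we know, the question has not been decided for PRP+. The cycling example of Powell, like the polynomial example of Dai \cite{Dai} for the BFGS method, keeps the gradients away from zero, so \eqref{liminf} rules out any example of that kind.

In this paper, we answer the question in the negative. Theorem \ref{thm:poly} gives a polynomial on $\R^3$ with compact level sets on which the PRP method with exact line search has positive parameters and turns around a circle of minimizers forever. This happens for an open set of initial points, with the standard first direction $d^0=-g^0$. Theorem \ref{thm:convex} gives the same conclusion for a convex semialgebraic function with Lipschitz gradient. The PRP+, HS, LS, Dai-Liao and Hager-Zhang methods generate the same sequences, and the examples extend to multiobjective problems. For any prescribed $\gamma>1$ we can arrange that $0<\beta_k<\gamma\beta_k^{FR}$. In contrast, for one analytic or semialgebraic objective, such a bound with $\gamma<1$ forces bounded sequences with sufficient descent and Armijo decrease to converge. The parameter of \cite{BCL} satisfies a bound of the latter kind.

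The mechanism is as follows. The iterates zigzag across a narrow valley which descends towards the circle. Consecutive gradients are almost orthogonal, so the PRP parameter is close to the FR parameter and the direction keeps a large component along the circle. Each new gradient bends the direction inwards, but a straight step drifts outwards relative to the circle, and the two effects balance. To leading order this motion is only neutrally stable. Our main work is to compute the next order and to shape the valley so that the motion becomes stable.

The rest of the paper is arranged as follows. Section 2 fixes the notation. In Section 3, we introduce a model function and prove the stability of the zigzag. The two examples are constructed in Section 4. Section 5 deals with several objectives and with the size of the conjugate parameter, and Section 6 concludes.

\section{Preliminaries}

We use the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Points of $\R^3$ are written $x=(\xi,y)$ with $\xi\in\R^2$ and $y\in\R$, and
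\[
\mathbb{S}=\{(\xi,0)\mid\|\xi\|=1\}.
\]

An exact line search may mean either the first stationary point or the global minimizer along the search ray. Our examples satisfy both requirements, so we call $\alpha_k$ \emph{exact} if it is at once the smallest positive stationary point and the unique global minimizer of $\alpha\mapsto f(x^k+\alpha d^k)$ on $[0,\infty)$. The strong Wolfe conditions with constants $0<\rho<\sigma<1$ are
\begin{subequations}
\begin{align}
f(x^{k+1})&\leq f(x^k)+\rho\alpha_k\ip{g^k}{d^k},\label{wolfe1}\\
|\ip{g^{k+1}}{d^k}|&\leq\sigma|\ip{g^k}{d^k}|,\label{wolfe2}
\end{align}
\end{subequations}
and the sufficient descent condition asks for a constant $c>0$ with
\begin{equation}\label{sufdes}
\ip{g^k}{d^k}\leq-c\|g^k\|^2\quad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:exact}
Suppose that $g^k\neq0$ and $\ip{g^{k+1}}{d^k}=0$ for all $k$ in \eqref{cg}. Then $\ip{g^k}{d^k}=-\|g^k\|^2$ and $\beta_k^{PRP}=\beta_k^{HS}=\beta_k^{LS}$. If $d^k$ is a positive multiple of a vector $D$, the next PRP direction is
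\begin{equation}\label{next}
d^{k+1}=-g^{k+1}+\frac{\ip{g^{k+1}-g^k}{g^{k+1}}}{|\ip{g^k}{D}|}\,D .
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from \eqref{cg}, and it makes the three denominators equal. It also gives $d^k=\|g^k\|^2D/|\ip{g^k}{D}|$, which proves \eqref{next}.
\end{proof}

For \eqref{vop} we take $K=\R^m_+$ with its canonical generators. Put $h(x,d)=\max_i\ip{\nabla F_i(x)}{d}$. The steepest descent direction $v(x)$ minimizes $h(x,d)+\frac12\|d\|^2$, and $-v(x)$ is the element of least norm in the convex hull of the vectors $\nabla F_i(x)$. The methods of \cite{LP} are obtained from the scalar ones by replacing $-g^k$ with $v(x^k)$ and $\ip{\nabla f(x)}{d}$ with $h(x,d)$. For instance,
\begin{equation}\label{vprp}
\beta_k^{PRP}=\frac{h(x^{k-1},v(x^k))-h(x^k,v(x^k))}{-h(x^{k-1},v(x^{k-1}))}.
\end{equation}

\section{A model function and its properties}

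Fix integers $p\geq j\geq2$ and a number $A\geq1$. Let $R$ be one of the functions $R(t)=t-1$ and $R(t)=(t^2-1)/2$. The cross-section of the valley is a function $V$ with the following properties.

\begin{assumption}\label{ass1}
$V:\R\to\R$ is even and of class $C^4$, with $V''>0$ and
\[
V(0)=0,\qquad V'(1)=1,\qquad V''(1)=\tfrac23 .
\]
\end{assumption}

For $x=(\xi,y)$ with $\|\xi\|>1$, put
\[
\nu=\frac{\xi}{\|\xi\|},\qquad r=R(\|\xi\|),\qquad\Gamma=Ar^j,\qquad\eps=\frac{\Gamma}{r},\qquad Y=\frac{y}{\Gamma},
\]
and define the model function
\begin{equation}\label{model}
f_0(x)=\frac{r^{p+1}}{p+1}+r^p\,\Gamma\,V(Y).
\end{equation}
Thus $\Gamma$ is the width of the valley. Differentiation gives
\begin{equation}\label{grad}
\begin{gathered}
\nabla f_0(x)=G\,(\nu,\ \sgn(y)W),\\
G=R'(\|\xi\|)\,r^p\,(1+\eps U(Y)),\qquad W=\frac{r^pV'(|Y|)}{G},
\end{gathered}
\end{equation}
where $U(Y)=(p+j)V(Y)-jYV'(Y)$ is even and $U'(1)=p-\frac23j$. For small $r$ and $\eps$, the quantity $W$ has a positive derivative with respect to $|Y|\in[\frac12,2]$. By the implicit function theorem,
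\begin{equation}\label{Xi}
\log|Y|=\Xi(\log W,r,\eps),\qquad\Xi(0,0,0)=0,\qquad\partial_1\Xi(0,0,0)=\tfrac32,
\end{equation}
where $\Xi$ is of class $C^3$ and does not depend on $A$.

From now on, $\delta>0$ is small. The constants in $O(\cdot)$, and the smallness required of $\delta$ in this section, depend only on $p,j,R,V$. In particular, they do not depend on $A$. We allow the following perturbations of the model, which need not be rotationally symmetric.

\begin{assumption}\label{ass2}
The number $\bar r>0$ satisfies $\max\{\bar r,A\bar r^{\,j-1}\}\leq\delta^2$. The function $f$ is of class $C^2$ near $\Omega=\{x\mid0<r\leq\bar r,\ |Y|\leq3\}$, and on $\Omega$ we have
\[
\|\nabla f-\nabla f_0\|\leq r^p\Gamma^2,\qquad\|\nabla^2f-\nabla^2f_0\|\leq r^p\Gamma .
\]
\end{assumption}

Both assumptions hold throughout this section. The quantities $G$ and $W$ always refer to $f_0$. We shall often use that $\eps^2\leq\eps\delta^2$ and $\Gamma\leq\eps\delta^2$ on $\Omega$. The first lemma describes one line search.

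\begin{lemma}\label{lem:line}
Let $x\in\Omega$ and $D=(u,-\sgn(y)B)$, where $\|u\|=1$ and
\begin{equation}\label{ray}
|Y|=1+O(\delta),\quad B=(1+O(\delta))\sqrt\Gamma,\quad\ip{u}{\nu}=-(3+O(\delta))\sqrt\Gamma .
\end{equation}
Put $x(t)=x+t\sqrt\Gamma D$ and $\psi(t)=(f(x(t))-f(x))/(r^p\Gamma)$. Then
\begin{equation}\label{profile}
\psi(t)=\tfrac12t^2-3t+V(1-t)-V(1)+O(\delta)
\end{equation}
in $C^2[0,3]$, and in $C^2[-1,7]$ if $f=f_0$. On these intervals $\psi''\geq\frac12$. The first positive stationary point of $\psi$ is $t_*=2+O(\delta)$, and
\[
\psi(t_*)=(\tfrac12+O(\delta))\,t_*\psi'(0).
\]
At $x(t_*)$, the variables $r$ and $Y$ take the values $r-(4+O(\delta))\Gamma$ and $-\sgn(y)(1+O(\delta))$.
\end{lemma}
\begin{proof}
We have $\|\xi(t)\|^2=\|\xi\|^2+2t\sqrt\Gamma\|\xi\|\ip{u}{\nu}+t^2\Gamma$. Hence, in $C^2[-1,7]$,
\[
r(x(t))=r+\Gamma a(t),\qquad a(t)=\tfrac12t^2-3t+O(\delta),\qquad a(0)=0,
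\]
and $y(t)=\sgn(y)\Gamma(1-t+O(\delta))$. Since $r+\Gamma a=r(1+\eps a)$, substitution in \eqref{model} proves \eqref{profile} for $f_0$. For $t\in[0,3]$ we have $a(t)\leq0$ and $x(t)\in\Omega$, so replacing $f_0$ with $f$ changes $\psi'$ and $\psi''$ by $O(\Gamma)$. The leading term of \eqref{profile} has second derivative at least $1$. Its derivative equals $-4$ at $t=0$ and vanishes at $t=2$, where its value is $-4$. The remaining statements follow.
\end{proof}

We now introduce coordinates for one step across the valley. A subscript $+$ denotes the value of a quantity at the next point or for the next step.

\begin{definition}
A \emph{crossing} is a pair $(x,x_+)$ of points of $\Omega$ such that
\begin{gather*}
yy_+<0,\qquad|Y|,|Y_+|\in(\tfrac12,2),\qquad3\Gamma<r-r_+<5\Gamma,\\
\det(\xi,\xi_+)>0,\qquad\ip{\nabla f(x_+)}{x_+-x}=0 .
\end{gather*}
\end{definition}

For a crossing, write $x_+=x+\ell D$ with $D=(u,-\sgn(y)B)$, $\|u\|=1$ and $\ell,B>0$. Put
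\begin{equation}\label{coords}
\begin{gathered}
\theta=\frac{\ell}{\|\xi\|},\qquad S=W+W_+,\qquad Q=\frac{B\theta}{S}=\frac{|y|+|y_+|}{\|\xi\|S},\\
w=\log W,\qquad b=\log\frac{BS}{\theta},\qquad\zeta=\log(WW_+).
\end{gathered}
\end{equation}
The pair $(w,b)$ measures the asymmetry of the zigzag, and $\zeta$ measures how far two consecutive gradients are from being orthogonal.

\begin{lemma}\label{lem:geom}
Consider a crossing with $w,b,\zeta=O(\delta)$. Then
\begin{equation}\label{slopes}
\ip{u}{\nu_+}=-W_+B+O(\Gamma^2),\qquad\ip{u}{\nu}=-W_+B-\theta+O(\Gamma^{3/2}).
\end{equation}
Moreover, $\theta=(2+O(\delta))\sqrt\Gamma$ and \eqref{ray} holds. If $\zeta=O(\eps)$, then also
\begin{align}
|Y|&=1+\tfrac32w+O(\delta^2),\qquad|Y_+|=1-\tfrac32w+O(\delta^2),\label{Ys}\\
r-r_+&=\Gamma\,(4-2w-2b+O(\delta^2)),\label{dr}\\
\Delta:=\log\frac{G_+}{G}&=\eps\,(-4p+2pb-(p-2j)w+O(\delta^2)).\label{dG}
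\end{align}
\end{lemma}
\begin{proof}
By \eqref{coords}, we have $B=\sqrt Q\,e^{b/2}$ and $\theta=S\sqrt Q\,e^{-b/2}$. By \eqref{Xi}, both $|Y|$ and $|Y_+|$ equal $1+O(\delta)$. Since $\Gamma_+=(1+O(\eps))\Gamma$, we get $Q=(1+O(\delta))\Gamma$, which gives the estimates for $B$ and $\theta$. The first relation in \eqref{slopes} is the condition $\ip{\nabla f(x_+)}{D}=0$. The second follows from $\ip{u}{\xi}=\ip{u}{\xi_+}-\ell$ and $\|\xi_+\|=\|\xi\|+O(\Gamma)$. This also proves \eqref{ray}.

Now let $\zeta=O(\eps)$. Then $\log W_+=-w+O(\delta^2)$, so \eqref{Xi} gives \eqref{Ys}. Consequently, $S=2+O(\delta^2)$ and $Q=(1+O(\delta^2))\Gamma$. From $\|\xi\|^2-\|\xi_+\|^2=\ell^2-2\ell\ip{u}{\xi_+}$ we obtain
\[
r-r_+=(\tfrac12\theta^2+\theta W_+B)(1+O(\delta^2))=\Gamma\,(2e^{-b}+2e^{-w}+O(\delta^2)),
\]
which is \eqref{dr}. Finally, \eqref{grad} yields
\begin{align*}
\Delta&=p\log(r_+/r)+\eps\,(U(Y_+)-U(Y))+O(\eps^2+\Gamma)\\
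&=\eps\,\big(p(-4+2w+2b)-3wU'(1)+O(\delta^2)\big),
\end{align*}
and this is \eqref{dG}.
\end{proof}

To describe the stable region, define $z=(w,b)^\top$ and $\tau$ by
\[
\zeta=\eps\,(8p+4j+\tau).
\]
Put $\lambda_1=4p+\frac43j$, $\lambda_2=\frac83p+\frac43j$, $\Lambda(z)=\lambda_1w-\lambda_2b$, and
\[
z_0=\begin{pmatrix}4p+2j\\8p+2j\end{pmatrix},\qquad
M=\begin{pmatrix}\lambda_1&-\lambda_2\\4p-2j+\lambda_1/2&-\lambda_2/2\end{pmatrix}.
\]
We have
\[
\operatorname{tr}M=\tfrac13(8p+2j)>0,\qquad\det M=\lambda_2(4p-2j)>0 .
\]
Hence both eigenvalues of $M$ have positive real part. By Lyapunov's theorem, there are a norm $\|\cdot\|_*$ on $\R^2$ and a constant $c_0>0$ such that
\begin{equation}\label{lyap}
\|I-\eps M\|_*\leq1-c_0\eps\quad\text{for all small }\eps>0 .
\end{equation}

\begin{definition}
A crossing is \emph{balanced} if
\begin{equation}\label{balanced}
\|z-\eps z_0\|_*<\delta\qquad\text{and}\qquad|\tau-\Lambda(z)|<\delta^{3/2}.
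\end{equation}
\end{definition}

A balanced crossing has $w,b,\tau=O(\delta)$ and $\zeta=O(\eps)$, so the whole of Lemma \ref{lem:geom} applies to it. The next result is the core of the paper.

\begin{proposition}\label{prop:inv}
Let $(x,x_+)$ be a balanced crossing. Put $g=\nabla f(x)$, $g_+=\nabla f(x_+)$ and
\[
d_+=-g_++\frac{\ip{g_+-g}{g_+}}{|\ip{g}{D}|}\,D .
\]
Then the following statements hold:
\begin{enumerate}
\item[\rm(i)] $\ip{g}{D}=-(4+O(\delta))\,r^p\sqrt\Gamma$ and $\ip{g}{g_+}=O(\eps)\|g_+\|^2$;
\item[\rm(ii)] $f$ has a first stationary point $x_{++}$ along the ray from $x_+$ in the direction $d_+$, and $(x_+,x_{++})$ is a balanced crossing.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the new direction.} We use \eqref{grad}, \eqref{slopes}, Assumption \ref{ass2} and $\ip{\nu}{\nu_+}=1+O(\Gamma)$. They give
\begin{align*}
\ip{g}{D}&=-G\,(SB+\theta+O(\Gamma^{3/2})),\\
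\ip{g}{g_+}&=GG_+(1-WW_++O(\Gamma)),\\
\|g_+\|^2&=G_+^2(1+W_+^2+O(\Gamma^2)).
\end{align*}
Since $WW_+=1+O(\eps)$, statement (i) follows. For the same reason $1+W_+^2=W_+S(1+O(\eps))$, and therefore
\begin{align*}
\ip{g_+-g}{g_+}&=GG_+\big(W_+S+(e^\Delta-1)(1+W_+^2)+O(\Gamma)\big)\\
&=GG_+W_+S\,(1+\Delta+O(\eps\delta^2)).
\end{align*}
Thus $d_+$ is a positive multiple of $D-\kappa g_+/G_+$, where
\[
\kappa=\frac{G_+|\ip{g}{D}|}{\ip{g_+-g}{g_+}}=\frac{B(1+e^{-b})}{W_+}\,(1-\Delta+O(\eps\delta^2)).
\]
The $\xi$-component of $D-\kappa g_+/G_+$ is $u-\kappa\nu_++O(\Gamma^2)$, and its norm is $1+O(\Gamma)$. After division by this norm, we obtain a direction $D_+=(u_+,-\sgn(y_+)B_+)$ with $\det(\xi_+,u_+)>0$, $B_+=\kappa W_+-B+O(\Gamma^{3/2})$ and
\begin{equation}\label{newslope}
\ip{u_+}{\nu_+}=-W_+B-\frac{B+B_+}{W_+}+O(\Gamma^{3/2}).
\end{equation}
Define $E$ by $B_+=Be^{-b+E}$. The formula for $\kappa$ and \eqref{dG} give
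\begin{equation}\label{E}
E=-(1+e^b)\Delta+O(\eps\delta^2)=\eps\,(8p+2(p-2j)w+O(\delta^2)).
\end{equation}

\emph{Step 2: the new point.} By Step 1, the pair $(x_+,D_+)$ satisfies \eqref{ray}. Lemma \ref{lem:line} shows that $x_{++}$ exists and that $(x_+,x_{++})$ is a crossing with $w_+,b_+,\zeta_+=O(\delta)$. Comparing \eqref{newslope} with the second relation of \eqref{slopes} for this crossing, we find
\begin{align*}
\theta_+&=W_+B+\frac{B+B_+}{W_+}-W_{++}B_++O(\Gamma^{3/2})\\
&=S_+B-\frac{B+B_+}{W_+}(e^{\zeta_+}-1)+O(\Gamma^{3/2}).
\end{align*}
Hence $\theta_+=S_+Be^{-J}$, where
\begin{equation}\label{J}
1-e^{-J}=\frac{1+e^{-b+E}}{W_+^2+e^{\zeta_+}}\,(e^{\zeta_+}-1)+O(\Gamma).
\end{equation}
The definitions \eqref{coords} now give the exact identities
\begin{equation}\label{exactid}
w_+=-w+\zeta,\qquad b_+=-b+E+J,\qquad\log(Q_+/Q)=E-J .
\end{equation}

\emph{Step 3: the equation for $\tau_+$.} We compute $Q_+/Q$ in a second way, namely
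\begin{equation}\label{Qratio}
\frac{Q_+}{Q}=\frac{|y_+|+|y_{++}|}{|y_+|+|y|}\cdot\frac{W_++W}{W_++W_{++}}\,(1+O(\Gamma)).
\end{equation}
Here $\log(W_{++}/W)=\zeta_+-\zeta$. Over two steps, $r$ changes by $O(\Gamma)$ and $\eps$ by $O(\eps^2)$, so \eqref{Xi} gives
\begin{equation}\label{yratio}
\log\frac{|y_{++}|}{|y|}=j\log\frac{r_{++}}{r}+(\tfrac32+O(\delta))(\zeta_+-\zeta)+O(\eps\delta^2).
\end{equation}
It follows that $\log(Q_+/Q)=(\frac14+O(\delta))(\zeta_+-\zeta)+O(\eps)$. By \eqref{J}, we have $J=(1+O(\delta))\zeta_++O(\Gamma)$. The last identity in \eqref{exactid} then forces $\zeta_+=O(\eps)$, and the first two identities give $z_+=-z+O(\eps)$.

We may therefore apply \eqref{dr} to both crossings. The linear terms cancel, so that $\log(r_{++}/r)=\eps(-8+O(\delta^2))$. By \eqref{Ys}, we have $|y|/(|y|+|y_+|)=\frac12+\frac34w+O(\delta^2)$. Since $\eps_+=\eps+O(\eps^2)$, the relations \eqref{Qratio}, \eqref{yratio} and \eqref{J} yield
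\begin{align}
\eps^{-1}\log(Q_+/Q)&=-4j-6jw+(\tfrac14+O(\delta))(\tau_+-\tau)+O(\delta^2),\label{Qfine}\\
\eps^{-1}J&=(8p+4j+\tau_+)(1+w-\tfrac12b)+O(\delta^2).\notag
\end{align}
Insert these expressions and \eqref{E} in $\log(Q_+/Q)=E-J$. The constant terms cancel. We obtain first $\tau_+=O(\delta)$, and then
\[
\tfrac14(5\tau_+-\tau)=-(6p+2j)w+(4p+2j)b+O(\delta^2).
\]
In other words,
\begin{equation}\label{tau}
5\tau_+-\tau=-6\Lambda(z)+O(\delta^2).
\end{equation}
Since $\Lambda(z_+)=-\Lambda(z)+O(\delta^2)$, this means that
\[
\tau_+-\Lambda(z_+)=\tfrac15(\tau-\Lambda(z))+O(\delta^2).
\]
So the second inequality in \eqref{balanced} is preserved.

\emph{Step 4: the equation for $z_+$.} By \eqref{balanced} and \eqref{tau}, we have $\tau=\Lambda(z)+O(\delta^{3/2})$ and $\tau_+-\tau=-2\Lambda(z)+O(\delta^{3/2})$. By \eqref{exactid}, we have $b_+=-b+2E-\log(Q_+/Q)$. Using \eqref{E} and \eqref{Qfine}, we obtain
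\begin{align*}
w_+&=-w+\eps\,\big(8p+4j+\Lambda(z)+O(\delta^{3/2})\big),\\
b_+&=-b+\eps\,\big(16p+4j+(4p-2j)w+\tfrac12\Lambda(z)+O(\delta^{3/2})\big).
\end{align*}
Equivalently,
\[
z_+-\eps_+z_0=-(I-\eps M)(z-\eps z_0)+O(\eps\delta^{3/2}).
\]
By \eqref{lyap}, we conclude that
\[
\|z_+-\eps_+z_0\|_*\leq(1-c_0\eps)\delta+O(\eps\delta^{3/2})<\delta
\]
when $\delta$ is small.
\end{proof}

\begin{remark}
To leading order, one step maps $z$ to $-z$, so stability is decided by $M$. For the quadratic valley $V(Y)=Y^2/2$, the same calculation produces a matrix with negative determinant. This is the reason for the condition $V''(1)=\frac23$.
\end{remark}

\begin{proposition}\label{prop:orbit}
Let $(x^1,x^2)$ be a balanced crossing, and let $x^3,x^4,\dots$ be obtained by repeated use of Proposition \ref{prop:inv}. For $k\geq1$, we have
\begin{gather*}
r_k-r_{k+1}=(4+O(\delta))\Gamma_k,\qquad\ip{g^k}{g^{k+1}}=O(\eps_k)\|g^{k+1}\|^2,\\
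f(x^{k+1})-f(x^k)=(\tfrac12+O(\delta))\ip{g^k}{x^{k+1}-x^k},
\end{gather*}
and the polar angle of $\xi$ increases by $(2+O(\delta))\sqrt{\Gamma_k}$ in step $k$. Moreover, $r_k\to0$, $g^k\to0$, and the set of cluster points of $\{x^k\}$ is $\mathbb{S}$.
\end{proposition}
\begin{proof}
The displayed estimates come from Lemmas \ref{lem:line} and \ref{lem:geom} and Proposition \ref{prop:inv}. The sine of the increment of the angle is $\ell\det(\nu,u)/\|\xi_+\|=\theta(1+O(\Gamma))$, which gives the statement on the angle. The positive sequence $\{r_k\}$ satisfies $r_{k+1}<r_k-3Ar_k^j$, so it tends to zero. Hence $y_k\to0$ and $g^k\to0$, and all cluster points lie in $\mathbb{S}$.

Since $r_{k+1}>(1-5\eps_k)r_k$ and $r_k\to0$, we have $\sum_k\eps_k=\infty$. As $j\geq2$, we also have $\eps_k\leq\sqrt{A\Gamma_k}$. Thus the increments of the angle are positive, tend to zero, and have an infinite sum. Every point of $\mathbb{S}$ is therefore a cluster point.
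\end{proof}

It remains to enter this regime from a steepest descent step. The next lemma shows which initial gradient is needed.

\begin{lemma}\label{lem:start}
Let $f=f_0$ and $0<\hat r<\bar r$, and put $\hat\Gamma=A\hat r^{\,j}$. There is a balanced crossing $(\hat x^0,\hat x^1)$ with $r(\hat x^0)=\hat r$. Let $D$ be its direction, and let $(\hat x^1,\hat x^2)$ be the next crossing. Then there is a number
\begin{equation}\label{eta}
\eta=(4+O(\delta))\,\hat r^{\,p}\,\hat\Gamma^{1/2}
\end{equation}
with the following property. If $g^0$ equals $\bar g:=-\eta D/\|D\|^2$ and $g^1=\nabla f_0(\hat x^1)$, then the PRP direction $d^1$ in \eqref{cg} is a positive multiple of $\hat x^2-\hat x^1$.
\end{lemma}
\begin{proof}
Take $r=\hat r$, and prescribe $z=\eps z_0$ and $\tau=\Lambda(z)$. For $t\in[3,5]$, put $r_+=r-t\Gamma$. Then \eqref{Xi} determines $y>0>y_+$, and \eqref{coords} determines $B$ and $\ell$, continuously in $t$. Since $\ell=(2+O(\delta))\sqrt\Gamma$ and $\|\xi\|-\|\xi_+\|=O(\Gamma)$, there are $\xi$ and $\xi_+$ with the required norms, at distance $\ell$, and with $\det(\xi,\xi_+)>0$. The identity $\|\xi\|^2-\|\xi_+\|^2=\ell^2-2\ell\ip{u}{\xi_+}$ gives
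\[
\ip{\nabla f_0(x_+)}{D}=G_+(\ip{u}{\nu_+}+W_+B)=G_+\sqrt\Gamma\,(2-\tfrac12t+O(\delta)).
\]
This expression vanishes for some $t\in(3,5)$, which yields a balanced crossing.

With $g=\nabla f_0(\hat x^0)$, put $\eta=|\ip{g}{D}|\,\|g^1\|^2/\ip{g^1-g}{g^1}$. Proposition \ref{prop:inv}(i) gives \eqref{eta}. Since $\ip{g^1}{\bar g}=0$, we get $d^1=-g^1+(\|g^1\|^2/\eta)D$, and this is the vector $d_+$ of Proposition \ref{prop:inv}.
\end{proof}

\section{Nonconvergence of the iterates of PRP-type methods}

In this section, we modify the model so that its gradient equals $\bar g$ at one point of the first search line. A modification is necessary: on a rotationally symmetric function, the method \eqref{cg} never leaves a plane through the axis.

\begin{theorem}\label{thm:poly}
Let $\rho\in(0,\frac12)$ and $\gamma>1$. There are a polynomial $f:\R^3\to\R$ with compact level sets and a nonempty open set $\mathcal U\subset\R^3$ such that, for every $x^0\in\mathcal U$, the PRP method \eqref{cg} with exact stepsizes is well defined and generates an infinite sequence with the following properties:
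\begin{enumerate}
\item[\rm(i)] the conditions \eqref{wolfe1}--\eqref{wolfe2} hold for every $\sigma\in(\rho,1)$, and \eqref{sufdes} holds with $c=1$;
\item[\rm(ii)] $\gamma^{-1}\beta_k^{FR}<\beta_k^{PRP}<\gamma\beta_k^{FR}$ for all $k\geq1$, and $\beta_k^{PRP}/\beta_k^{FR}\to1$;
\item[\rm(iii)] the set of cluster points of $\{x^k\}$ is the circle $\mathbb{S}$, which consists of global minimizers of $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $p=15$, $j=3$, $A=1$, $r=(\|\xi\|^2-1)/2$ and
\[
V(Y)=\tfrac23Y^2-\tfrac18Y^4+\tfrac1{36}Y^6 .
\]
We have $V''(Y)=\frac43-\frac32Y^2+\frac56Y^4>0$, and Assumption \ref{ass1} holds. The model is the polynomial
\[
f_0=\tfrac1{16}r^{16}+\tfrac23r^{12}y^2-\tfrac18r^6y^4+\tfrac1{36}y^6 ,
\]
which we now consider on all of $\R^3$. Since $(\frac18)^2<4\cdot\frac23\cdot\frac1{36}$, there is $c_1>0$ with $f_0\geq\frac1{16}r^{16}+c_1y^6$. Fix a small $\delta$, and apply Lemma \ref{lem:start} with $\bar r=\delta^2$ and $\hat r=\delta^2/2$.

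\emph{Step 1: a smooth modification.} By Lemma \ref{lem:line} and \eqref{eta}, there is a point $\bar x=\hat x^0+t_0\hat\Gamma^{1/2}D$ with $t_0=O(\delta)$ and $\ip{\nabla f_0(\bar x)}{D}=-\eta$. The vector $\nabla f_0(\bar x)-\bar g$ is then orthogonal to $D$. Let $\Omega'$ be the region of Assumption \ref{ass2} with $\hat r-2\hat\Gamma$ in place of $\bar r$. Its interior contains $\hat x^1$ and $\hat x^2$, and its closure does not contain $\bar x$.

Choose a smooth function $\chi:\R^3\to[0,1]$ which equals $1$ near $\bar x$ and has very small support. Put
\[
q_0(x)=-r^{-22}\chi(x)\ip{\nabla f_0(\bar x)-\bar g}{x-\bar x},\qquad f_1=f_0+r^{22}q_0 .
\]
We can arrange that $q_0$ is smooth, vanishes near the closure of $\Omega'$ and on $\{\|x\|\geq2\}$, and satisfies $|q_0|\leq10^{-4}$. Then $\nabla f_1(\bar x)=\bar g$, and $f_1=f_0$ on the line $\bar x+\R D$. Run the PRP method on $f_1$ from $\bar x$, taking the first stationary point on each ray. By Lemma \ref{lem:start}, its next two iterates are $\hat x^1$ and $\hat x^2$.

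\emph{Step 2: a polynomial modification.} There are polynomials $q$ which are arbitrarily close to $q_0$ in $C^2(\{\|x\|\leq2\})$ and nonnegative outside this ball. To see this, approximate $q_0$ within $\epsilon'$ in $C^2(\{\|x\|\leq4\})$ by a polynomial, and add $\epsilon'+(\|x\|^2/9)^N$ with $N$ large. Put
\[
f=f_0+r^{22}q .
\]
If the approximation is close enough, then $f$ satisfies Assumption \ref{ass2} on $\Omega'$, and
\begin{equation}\label{global}
|f-f_0|\leq10^{-3}r^{22}\ \text{ for }\|x\|\leq2,\qquad f\geq f_0\ \text{ for }\|x\|\geq2 .
\end{equation}
Since $|r|\leq\frac32$ on the ball, we have $f\geq f_0/2$ everywhere. So $f$ has compact level sets, and its set of minimizers is $\mathbb{S}$.

On the first two search lines, $f_1$ has a positive second derivative over the intervals of Lemma \ref{lem:line}. Hence $x^1$ and $x^2$ depend continuously on the initial point and on the objective in the $C^2$ norm. The inequalities that define a balanced crossing are strict. Therefore, if $q$ is close to $q_0$ and $x^0$ lies in a small neighborhood $\mathcal U$ of $\bar x$, then $(x^1,x^2)$ is a balanced crossing for $f$. By Lemma \ref{lem:exact}, the later iterates are those of Proposition \ref{prop:orbit}. This proves (iii).

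We have $\beta_k^{PRP}/\beta_k^{FR}=1-\ip{g^k}{g^{k-1}}/\|g^k\|^2$. This ratio equals $1$ for $k=1$, and $1+O(\eps_{k-1})$ for $k\geq2$. So (ii) holds when $\delta$ is small. Statement (i) follows for small $\delta$ from Proposition \ref{prop:orbit} and Lemma \ref{lem:exact}, and for $k=0$ from Lemma \ref{lem:line} and continuity.

\emph{Step 3: each step is a global minimizer on its ray.} Every search ray, including the first one, satisfies \eqref{ray}. Parametrize it as in Lemma \ref{lem:line}, and write $r=r_k$. On $[0,3]$ the function $t\mapsto f(x(t))$ is strictly convex. For $t\in[3,7]$, the relations \eqref{profile} for $f_0$ and \eqref{global} give
\[
f(x(t))-f(x^{k+1})\geq(\tfrac12-O(\delta))\,r^{18}>0 .
\]
For $t\geq7$, we have $r(x(t))=r+\Gamma(\frac12t^2-(3+O(\delta))t)\geq r$. The function $s\mapsto s^{16}/16-10^{-3}s^{22}$ increases on $[0,\frac32]$, so \eqref{global} gives $f(x(t))\geq r^{16}/16-10^{-3}r^{22}$. This exceeds
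\[
f(x^{k+1})=\tfrac1{16}r^{16}+(V(1)-4+O(\delta))\,r^{18},
\]
because $V(1)<1$. Hence all the stepsizes are exact.
\end{proof}

Convexity does not restore convergence within the semialgebraic class.

\begin{theorem}\label{thm:convex}
Let $\rho\in(0,\frac12)$ and $\gamma>1$. There are a convex semialgebraic function $f:\R^3\to\R$, with compact level sets and a globally Lipschitz gradient, and a nonempty open set $\mathcal U\subset\R^3$ with the following property. For every $x^0\in\mathcal U$, the PRP method \eqref{cg} with exact stepsizes is well defined and generates an infinite sequence satisfying {\rm(i)--(iii)} of Theorem \ref{thm:poly}.
\end{theorem}
\begin{proof}
Take $p=j=2$, $r=\|\xi\|-1$ and
\[
V(Y)=\tfrac12Y^2+\omega(Y),\qquad\omega(Y)=\tfrac1{30}\max\{2|Y|-Y^2,0\}^5 .
\]
The function $\omega$ is nonnegative, of class $C^4$ and compactly supported. It satisfies $\omega'(1)=0$ and $\omega''\geq\omega''(1)=-\frac13$, so Assumption \ref{ass1} holds. We first fix a small $\delta$ and then take $A$ large. This is allowed because the constants in Section 3 do not depend on $A$.

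\emph{Step 1: a convex extension of the model.} Let $\Phi$ be the $C^2$ function which vanishes for $s\leq0$ and satisfies $\Phi''(s)=\min\{2s,1\}$ for $s\geq0$. Let $\chi:\R\to[0,1]$ be a piecewise polynomial $C^2$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a small absolute constant $s_0>0$, put
\[
H(s,t)=\Phi(s)+\tfrac12t^2+T(s,t),
\]
where $T(s,t)=\chi(s/s_0)\,s^4\omega(t/s^2)$ for $s>0$ and $T(s,t)=0$ for $s\leq0$. For $0<s\leq2s_0$ we have, with constants independent of $s_0$,
\begin{gather*}
T_s=O(s^3),\qquad T_t=O(s^2),\qquad T_{ss}=O(s^2),\\
T_{st}=O(s),\qquad-\tfrac13\leq T_{tt}\leq O(1).
\end{gather*}
In this strip, $H_{ss}\geq2s-O(s^2)$, $H_{tt}\geq\frac23$ and $H_s\geq s^2-O(s^3)$. Hence, if $s_0$ is small, $H$ is convex, is nondecreasing in $s$, and has a Lipschitz gradient. It follows that
\[
f_1(x)=A^{-3}H(Ar,Ay)
\]
is convex and semialgebraic. Its gradient is Lipschitz, since $H_s$ vanishes for $s\leq0$ and grows at most linearly. Moreover, $f_1=f_0$ where $0<\eps\leq s_0$, and we take $\delta^2<s_0$. Finally, $\Phi(Ar)\geq A^2\Phi(r)$ gives
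\begin{equation}\label{growth}
f_1(x)\geq A^{-1}(\Phi(r)+\tfrac12y^2).
\end{equation}

Apply Lemma \ref{lem:start} with $\bar r=\delta^2/A$ and $\hat r=\delta^2/(2A)$. Then $\hat\Gamma^{1/2}=\sqrt A\,\hat r$ and $\eta=(4+O(\delta))\sqrt A\,\hat r^3$. Let $u$ be the $\xi$-component of $D$, and put
\[
\bar x=\hat x^1-4D,\qquad P(x)=f_1(\hat x^1)+2\eta+\ip{\bar g}{x-\bar x}+\eta^{-1}\|x-\bar x\|^2 .
\]

\emph{Step 2: the objective.} Let $f$ be the convex envelope of $\min\{f_1,P\}$. This way of prescribing gradients of a convex function is known from convex extension theory \cite{ALM}. The function $f$ has compact level sets by \eqref{growth}. It is semialgebraic by the theorems of Carath\'{e}odory and Tarski-Seidenberg. For some $L$, both $\varphi=f_1$ and $\varphi=P$ satisfy
\[
\varphi(x+a)+\varphi(x-a)\leq2\varphi(x)+L\|a\|^2\quad\text{for all }x,a\in\R^3.
\]
This inequality passes to their minimum. It then passes to $f$, by translating all points of a convex combination. A convex function with this property has a Lipschitz gradient.

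If the tangent plane of $P$ at $x$ lies below $f_1$, then $f(x)=P(x)$. The same holds with $P$ and $f_1$ interchanged. We have $f_1(\hat x^1)\leq\hat r^3/3\leq\eta/10$, $\|\bar g\|\leq\eta$ and $\ip{\bar g}{\hat x^1}=O(\delta)\eta$. Hence the tangent plane of $P$ at $\bar x$ is
\[
f_1(\hat x^1)-2\eta+\ip{\bar g}{x-\hat x^1}\leq\eta\,(\|x\|-\tfrac74).
\]
On the other hand, $f_1\geq0$, and \eqref{growth} gives $f_1(x)\geq c_2\|x\|/A$ for $\|x\|\geq\frac32$, with an absolute constant $c_2>0$. Since $\eta=O(A^{-5/2})$, for large $A$ the function $f_1$ exceeds this plane by a positive multiple of $1+\|x\|$. So the tangent planes of $P$ at nearby points also lie below $f_1$, and $f=P$ near $\bar x$.

\emph{Step 3: the envelope does not change the later steps.} Let $(x^1,x^2)$ be a balanced crossing for $f_0$ close to $(\hat x^1,\hat x^2)$, and continue it as in Proposition \ref{prop:orbit}. Let $\Pi_k$ be the tangent plane of $f_1$ at $x^k$. We claim that
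\begin{equation}\label{planes}
\Pi_k(\bar x)\leq f_1(\hat x^1)+\tfrac32\eta\quad\text{for all }k\geq1 .
\end{equation}
For $k=1$, this follows by continuity from $\ip{\nabla f_1(\hat x^1)}{D}=0$. For $k\geq2$, we have $f_1(x^k)\leq f_1(\hat x^1)$. The $y$-coordinate of $\bar x$ has absolute value $(4+O(\delta))\hat\Gamma^{1/2}$, and $\hat r\leq\hat\Gamma^{1/2}$. So \eqref{grad} gives
\begin{equation}\label{planes2}
\Pi_k(\bar x)-f_1(\hat x^1)\leq G_k\big((5+O(\delta))\hat\Gamma^{1/2}-4\ip{\nu_k}{u}\big),
\end{equation}
where $G_k=(1+O(\delta))r_k^2$. If $\ip{\nu_k}{u}\geq0$, then \eqref{planes2} and \eqref{eta} prove \eqref{planes}.

We have $\ip{\nu_1}{u}=-(1+O(\delta))\hat\Gamma^{1/2}$, and the angle increases by $(2+O(\delta))\hat\Gamma^{1/2}$ in the next step. Hence $\ip{\nu_2}{u}>0$, and $\ip{\nu_k}{u}$ can be negative again only after the angle has increased by more than $3$. By Proposition \ref{prop:orbit}, each step decreases $\log r$ by $(2+O(\delta))\sqrt A$ times the increment of the angle. For such $k$ we therefore have $r_k\leq\hat re^{-3\sqrt A}$, and the right side of \eqref{planes2} is $O(\hat r^2e^{-6\sqrt A})$. For large $A$, this is less than $\eta=(2+O(\delta))\hat r^2\delta^2/\sqrt A$. The claim is proved.

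Since $\|\nabla f_1(x^k)-\bar g\|\leq1$, the bound \eqref{planes} gives
\[
\min(P-\Pi_k)=P(\bar x)-\Pi_k(\bar x)-\tfrac{\eta}{4}\|\nabla f_1(x^k)-\bar g\|^2\geq\tfrac{\eta}{4}.
\]
This minimum remains positive for the tangent planes at points near $x^k$. Thus $f=f_0$ near every $x^k$ with $k\geq1$, and in particular near $\hat x^1$.

\emph{Step 4: conclusion.} Near each of these points, $f$ has a positive second derivative along the incoming search line. As $f$ is convex, a stationary point there is the only stationary point on that line and its unique minimizer. Since $\nabla f(\bar x)=\bar g$, the exact step from $\bar x$ leads to $\hat x^1$. It decreases $f$ by $2\eta$, while $\ip{\bar g}{\hat x^1-\bar x}=-4\eta$.

For $x^0$ in a small neighborhood $\mathcal U$ of $\bar x$, the exact step therefore satisfies \eqref{wolfe1} and leads to a point $x^1$ near $\hat x^1$. By Lemma \ref{lem:start} and continuity, the first stationary point $x^2$ of $f_0$ along $d^1$ gives a balanced crossing $(x^1,x^2)$ close to $(\hat x^1,\hat x^2)$. By Step 3 and Lemma \ref{lem:exact}, its continuation is the PRP sequence of $f$ with exact stepsizes. Statements (i)--(iii) now follow as in Theorem \ref{thm:poly}. The cluster points are minimizers because $g^k\to0$ and $f$ is convex.
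\end{proof}

\begin{remark}
In both theorems the parameters are positive, so truncation at zero has no effect. By Lemma \ref{lem:exact}, the same sequences are generated by the PRP+, HS, HS+ and LS methods. They are also generated by the Dai-Liao \cite{DL} and Hager-Zhang \cite{HZ} methods with exact stepsizes, whose parameters differ from $\beta_k^{HS}$ by multiples of $\ip{g^k}{d^{k-1}}=0$. If $\gamma\leq1.2$, then (ii) shows that Powell's restart test $|\ip{g^k}{g^{k-1}}|\geq0.2\|g^k\|^2$ of \cite{Powell77} is never activated.
\end{remark}

\section{The vector case and the size of the conjugate parameter}

We first transfer the examples to \eqref{vop}, using the lifting of Sampaio \cite{Sampaio}.

\begin{corollary}
Let $m\geq2$, $K=\R^m_+$ and $\rho\in(0,\frac12)$. There are a polynomial map $F:\R^{m+2}\to\R^m$, whose components are distinct and have compact level sets, and a nonempty open set of initial points with the following property. The vector PRP, PRP+ and HS methods, with stepsizes that are exact for every component, have positive parameters and a circle of Pareto optimal points as their set of cluster points. Every component satisfies \eqref{wolfe1}--\eqref{wolfe2}. The same holds for a map with convex semialgebraic components and Lipschitz Jacobian.
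\end{corollary}
\begin{proof}
Let $f$ and $\mathcal U$ be given by Theorem \ref{thm:poly} or Theorem \ref{thm:convex}. Let $a_1,\dots,a_m$ be the vertices of a simplex $\Sigma\subset\R^{m-1}$, and put
\[
F_i(x,s)=f(x)+\tfrac12\|s-a_i\|^2 .
\]
For $s\in\Sigma$, we have $v(x,s)=(-\nabla f(x),0)$ and $h((x,s),(d,0))=\ip{\nabla f(x)}{d}$. So \eqref{vprp} and the vector HS parameter reduce to the scalar parameters of $f$. Along $(d,0)$, each $F_i$ differs from $f$ by a constant. Hence, from $(x^0,s)\in\mathcal U\times\operatorname{int}\Sigma$, the methods generate $(x^k,s)$. Each point of $\mathbb{S}\times\{s\}$ minimizes the sum of the $F_i$ weighted by the barycentric coordinates of $s$. These weights are positive, so the point is Pareto optimal.
\end{proof}

The examples respect the bound $\beta_k\leq\gamma\beta_k^{FR}$ for any prescribed $\gamma>1$. This cannot be achieved with $\gamma<1$, as a short adaptation of the argument in \cite{AMA} shows.

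\begin{proposition}\label{prop:damped}
Let $f:\R^n\to\R$ be real analytic, or semialgebraic and of class $C^1$. Let $\{x^k\}$ be a bounded sequence generated by \eqref{cg}, with $g^k\neq0$ for all $k$. If \eqref{wolfe1} and \eqref{sufdes} hold, and $|\beta_k|\leq\gamma\beta_k^{FR}$ for some $\gamma<1$, then $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{proposition}
\begin{proof}
The values $f(x^k)$ decrease strictly to a limit $f_*$, and $f=f_*$ on the compact set of cluster points. Put $e_k=f(x^k)-f_*>0$. The \L ojasiewicz inequality \cite{Loj,BDL} states that each cluster point has a neighborhood on which $\|\nabla f\|\geq c_3|f-f_*|^\vartheta$ for some $c_3>0$ and $\vartheta\in(0,1)$. By compactness, and after reducing $c_3$, we have $\|g^k\|\geq c_3e_k^\vartheta$ for all $k$ with fixed $c_3$ and $\vartheta$.

The numbers $t_k=\|d^k\|/\|g^k\|^2$ satisfy $t_0=1/\|g^0\|$ and $t_k\leq1/\|g^k\|+\gamma t_{k-1}$. As $\{e_k\}$ decreases, we get $t_k\leq e_k^{-\vartheta}/(c_3(1-\gamma))$. By \eqref{wolfe1} and \eqref{sufdes},
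\[
\|x^{k+1}-x^k\|\leq\frac{t_k(e_k-e_{k+1})}{\rho c}\leq\frac{e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}}{\rho cc_3(1-\gamma)(1-\vartheta)},
\]
and the right side is summable.
\end{proof}

\begin{remark}
For one objective, the parameter of \cite{BCL} depends on a constant $\mu>2$ and equals
\[
\frac{2\|g^k\|^2}{\mu\max\{|\ip{g^k}{d^{k-1}}|,\|g^{k-1}\|^2\}}
\]
when $\ip{g^k}{g^{k-1}}<0$. Otherwise it is zero, if we read $0/0$ as $0$. It satisfies \eqref{sufdes} with $c=1-2/\mu$, and Proposition \ref{prop:damped} applies with $\gamma=2/\mu$. This guarantee comes from the damping factor $2/\mu$. By Theorem \ref{thm:poly}, nonnegativity and sufficient descent alone would not provide it.
\end{remark}

\section{Conclusion}

In this paper, we showed that the iterates of PRP-type methods with exact line search and positive parameters can fail to converge for an open set of initial points. The objective can be a polynomial on $\R^3$ with compact level sets, or a convex semialgebraic function with Lipschitz gradient, and the examples extend to several objectives. The function values still tend to the minimum, so the known stationarity theorems are unaffected. For one analytic or semialgebraic objective, the condition $0\leq\beta_k\leq\gamma\beta_k^{FR}$, together with sufficient descent and Armijo decrease, guarantees convergence of bounded sequences when $\gamma<1$ and does not when $\gamma>1$. We have not settled the case $\gamma=1$, which contains the FR method itself, nor the case of two variables.

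\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{ABS} H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013), 91--129.

\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003--3032.

\bibitem{BCL} Y. Bai, J. Chen, K. Liu, A modified Polak-Ribi\`{e}re-Polyak type conjugate gradient method with two stepsize strategies for vector optimization, arXiv:2404.08503 (2024).

\bibitem{BL} M. Besan\c{c}on, T.Q. Le, On the iterate convergence of AdaGrad for generalized smooth convex optimization, arXiv:2608.00482 (2026).

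\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007), 1205--1223.

\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553--603.

\bibitem{Dai} Y.H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013), 501--530.

\bibitem{DL} Y.H. Dai, L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, Appl. Math. Optim. 43 (2001), 87--101.

\bibitem{FR} R. Fletcher, C.M. Reeves, Function minimization by conjugate gradients, Comput. J. 7 (1964), 149--154.

\bibitem{GN} J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992), 21--42.

\bibitem{HZ} W.W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16 (2005), 170--192.

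\bibitem{HS} M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952), 409--436.

\bibitem{LS} Y. Liu, C. Storey, Efficient generalized conjugate gradient algorithms, part 1: theory, J. Optim. Theory Appl. 69 (1991), 129--137.

\bibitem{Loj} S. \L ojasiewicz, Une propri\'{e}t\'{e} topologique des sous-ensembles analytiques r\'{e}els, in: Les \'{E}quations aux D\'{e}riv\'{e}es Partielles, CNRS, Paris, 1963, 87--89.

\bibitem{LP} L.R. Lucambio P\'{e}rez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28 (2018), 2690--2720.

\bibitem{LP26} L.R. Lucambio P\'{e}rez, L.F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

\bibitem{PR} E. Polak, G. Ribi\`{e}re, Note sur la convergence de m\'{e}thodes de directions conjugu\'{e}es, Rev. Fran\c{c}aise Informat. Recherche Op\'{e}rationnelle 3 (1969), 35--43.

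\bibitem{Polyak} B.T. Polyak, The conjugate gradient method in extremal problems, USSR Comput. Math. Math. Phys. 9 (1969), 94--112.

\bibitem{Powell77} M.J.D. Powell, Restart procedures for the conjugate gradient method, Math. Program. 12 (1977), 241--254.

\bibitem{Powell84} M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122--141.

\bibitem{Sampaio} P.R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550 (2025).

\end{thebibliography}

\end{document}
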